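# PageRank and M-matrix systems in nearly linear time from forward matrix–vector products alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the system $x=Mx+b$ in which the $n\times n$ matrix $M$ is accessible only through products $x\mapsto Mx$. Its entries and its transpose are unavailable. For every nonnegative $M$ of spectral radius less than one, we construct a randomized method that solves the system with polylogarithmically many products and nearly linear in $n$ further arithmetic. The dependence on conditioning and accuracy is polylogarithmic. Thus, up to logarithmic factors, PageRank costs as much as one step of the power method, however that step is implemented. The same number of products suffices for entries of either sign if the spectral radius of $|M|$ is less than one. The method builds a sparse preconditioner, and its analysis rests on the maximum principle. Randomization is necessary: in high dimension no deterministic method improves the error bound of the power method by more than a factor of four.

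**Keywords:** PageRank problem, M-matrices, diagonal dominance, matrix–vector complexity, transpose-free methods, maximum principle, lower bounds.

## 1. Introduction

This paper takes up a question raised in Remark 10 of [1]. There the PageRank problem is written as a linear system, and the authors discuss whether its special form allows one to get below the lower bounds [2] for general systems. Their dual fast gradient method does so only when the dual solution has small norm. We show that these bounds can be beaten exponentially for every stochastic matrix.

More generally, we study the system $x=Mx+b$ under the assumption

$$\rho(|M|)<1,\qquad \|(I-|M|)^{-1}\|_\infty\le\kappa. \tag{1}$$

Here $|M|$ is the matrix of absolute values, $\rho$ is the spectral radius, and $\|\cdot\|_\infty$ is the operator norm. We reach relative residual $\varepsilon$ with $\ln^{O(1)}(n\kappa/\varepsilon)$ products $Mx$. If $M\ge0$, that is, if $I-M$ is an M-matrix, all other computations take $n\ln^{O(1)}(n\kappa/\varepsilon)$ operations, even when $M$ is dense.

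For general systems this is impossible. Randomized methods need a number of products proportional to the condition number, and without the transpose they need $\Omega(n)$ products even for orthogonal matrices [3] (see also [4]). For Laplacians and M-matrices, nearly linear time solvers are known [5–7], but they read all nonzero entries. The closest published result we know in the product model is [8]. It recovers a preconditioner for a *symmetric* Laplacian or M-matrix from polylogarithmically many products, using about $n^2$ operations. Our method needs neither symmetry nor the transpose, and replaces $n^2$ by $n$.

In Section 2 we derive from the maximum principle a low-rank property of $(I-M)^{-1}$ (Theorem 1). In Section 3 we use it to build a sparse model of $M$ from products and obtain the main result (Theorem 2). In Section 4 we prove the lower bound for deterministic methods (Theorem 3). Each theorem is stated after the argument that proves it.

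## 2. The maximum principle and local low rank of the inverse

Let $n\ge2$ and let (1) hold. Put $A=I-M$ and $G=A^{-1}$, and let $\mathbf 1$ be the vector of ones. For a vector $w>0$ put

$$W=\operatorname{diag}(w),\qquad D_i=\operatorname{diag}(M_{i1},\dots,M_{in}),\qquad B_i(w)=D_iGW.$$

If a matrix $\tilde M$ has $i$-th row $(a_jM_{ij})_j$, then the $i$-th row of $(\tilde M-M)GW$ equals $(a-\mathbf 1)^TB_i(w)$. A low-rank part of $B_i(w)$ can be cancelled by a few linear conditions on $a$. We therefore study

$$t_k(B)=\min_{\operatorname{rank}B'\le k}\|B-B'\|_\Sigma,\qquad \|B\|_\Sigma=\sum_{j,l}|B_{jl}|.$$

The quantity $t_k(B_i(w))$ is positively homogeneous in $w$, and

$$t_k(B_i(u))\le t_k(B_i(w))\ \text{ for } u\le w,\qquad t_{k+l}(B_i(u+w))\le t_k(B_i(u))+t_l(B_i(w)). \tag{2}$$

**Cauchy vectors.** A Cauchy vector or matrix has independent standard Cauchy entries. If $c$ is a Cauchy vector and $y$ is a row, then $yc$ is distributed as $\|y\|_1c_1$. Also $\mathbb P(|c_1|\le a)\le a$ and $\mathbb P(|c_1|\ge a)\le1/a$.

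We write $\tilde c$ for an arbitrary vector with $\|\tilde c-c\|_\infty\le1/4$, and $\tilde C$ for a matrix with such columns. These perturbations will absorb the errors of inexact solves. We need three facts.

First, let $E$ have $m$ rows and let $0<\eta<1$. Each of the inequalities

$$\|Ec\|_1\ge\frac\eta4\|E\|_\Sigma,\qquad \|E\tilde c\|_1\le O\!\left(\frac1\eta\ln\frac{2m}\eta\right)\|E\|_\Sigma \tag{3}$$

holds with probability at least $1-\eta$. Indeed, the rows $E_j$ with $|E_jc|\le\frac\eta2\|E_j\|_1$ carry an expected fraction at most $\eta/2$ of $\|E\|_\Sigma$, and Markov's inequality gives the first bound. For the second, all ratios $|E_jc|/\|E_j\|_1$ are below $2m/\eta$ with probability at least $1-\eta/2$. Their truncated means are at most $1+\ln(2m/\eta)$, so Markov's inequality applies again.

Second, let $U$ be a space of rows of dimension at most $k$. Take $d$ independent Cauchy vectors $c^t$, where $d$ exceeds a sufficiently large constant times $k+\ln(1/\eta)$. With probability at least $1-\eta$, simultaneously for all $y\in U$, each of the inequalities

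$$|y\tilde c^{\,t}|\ge\tfrac14\|y\|_1,\qquad |y\tilde c^{\,t}|\le3\|y\|_1 \tag{4}$$

holds for at least $2d/3$ indices $t$. Indeed, the events $|yc|\ge\|y\|_1/2$ and $|yc|\le2\|y\|_1$ have probability greater than $0.7$. They form a class of VC dimension $O(k)$, so their frequencies converge uniformly [9].

Third, let $S$ be a Cauchy matrix with $k+1$ rows. For any fixed $B$, with probability at least $0.9$,

$$\|\theta^TSB\|_1\ge\frac{t_k(B)}{40(k+1)^2}\|\theta\|_\infty\quad\text{for all }\theta. \tag{5}$$

To see this, fix all rows of $SB$ except one, $y=s^TB$, and let $U$ be their span. By Auerbach's lemma there is a projection $y\mapsto yQ$ onto $U$ of $\ell_1$-norm at most $k$. Hence

$$\operatorname{dist}_{\ell_1}(y,U)\ge\frac{\|s^T(B-BQ)\|_1}{k+1},\qquad \|B-BQ\|_\Sigma\ge t_k(B).$$

Now apply (3) with $\eta=0.1/(k+1)$ and take a union bound over the rows.

**The touching argument.** Suppose first that $M\ge0$, so that $G\ge I$ entrywise. Let $\xi$ have independent coordinates with the Landau distribution. This is the totally skewed 1-stable law defined by $\mathbb Ee^{-s\xi_1}=s^s$ for $s>0$. This formula gives three properties (compare [10]):

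- $\mathbb P(\xi_1<-a)\le e^{-a}$;
- for a probability vector $h$, the sum $\langle h,\xi\rangle$ is distributed as $\xi_1-\sum_l h_l\ln h_l$;
- for an independent copy $\xi'$, the vector $(\xi-\xi')/\pi$ is a Cauchy vector.

Fix $w>0$ and put

$$\beta=\frac{\|w\|_\infty}{\kappa},\qquad f=Gw,\qquad z=G(W\xi+\beta\mathbf 1),\qquad \lambda=\min_j\frac{z_j}{f_j}.$$

Let $j_0$ maximize $w_j$. The numbers $h_l=G_{j_0l}w_l/f_{j_0}$ form a probability vector, and

$$\lambda\le\frac{z_{j_0}}{f_{j_0}}\le\langle h,\xi\rangle+\frac{\beta\kappa}{w_{j_0}}=\langle h,\xi\rangle+1.$$

Consequently, with probability at least $1/2$ we have $\lambda-\min_j\xi_j\le L_0$, where $L_0=O(\ln n)$.

The vector $y=z-\lambda f$ is nonnegative and vanishes at the minimizing index $i$. The $i$-th equation of $y-My=W\xi+\beta\mathbf 1-\lambda w$ therefore gives, on the event above,

$$\|D_iy\|_1+\beta=(\lambda-\xi_i)w_i\le L_0w_i. \tag{6}$$

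By the pigeonhole principle, there is a fixed $i$ such that, with probability at least $1/(2n)$, it is a minimizing index and (6) holds. In particular,

$$\|w\|_\infty\le L_0\kappa w_i.$$

Take two independent copies $\xi,\xi'$. If both lie in this event, then $\lambda-\lambda'=(z_i-z_i')/f_i$, and so

$$D_i(y-y')=B'(\xi-\xi'),\qquad B'=B_i(w)-\frac{D_if\,e_i^TGW}{f_i}.$$

The matrix $B'$ differs from $B_i(w)$ by rank at most one. For a Cauchy vector $c$ we have obtained

$$\mathbb P\{\|B'c\|_1\le L_0w_i\}\ge\frac1{4n^2}. \tag{7}$$

We show that (7) forces $B'$ to be close to low rank. Put

$$k=\lceil\log_2(8n^2)\rceil,\qquad \gamma=\frac{t_{k-1}(B')}{40k^2},$$

and assume $\gamma>0$, since otherwise there is nothing to prove. Let $S$ be a Cauchy matrix with $k$ rows, independent of $c$. Call $S$ good if $\|\theta^TSB'\|_1\ge\gamma\|\theta\|_\infty$ for all $\theta$. By (5) this has probability at least $0.9$.

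For each $c$ in the event (7), the inequality $\|SB'c\|_\infty\le10kL_0w_i$ also has probability at least $0.9$. Hence

$$\mathbb P\{S\text{ is good},\ \|SB'c\|_\infty\le10kL_0w_i\}\ge\frac1{5n^2}>2^{-k}.$$

On the other hand, for a fixed good $S$ the characteristic function of $SB'c$ is

$$\exp(-\|\theta^TSB'\|_1)\le\exp(-\gamma\|\theta\|_1/k).$$

By Fourier inversion, the density of $SB'c$ is at most $(k/(\pi\gamma))^k$. The probability above is thus at most $(20k^2L_0w_i/(\pi\gamma))^k$. Comparing the two estimates gives $\gamma\le13k^2L_0w_i$, whence

$$t_k(B_i(w))\le t_{k-1}(B')\le520k^4L_0w_i.$$

**Entries of either sign.** Write $M=M^+-M^-$ with $|M|=M^++M^-$, and use Gremban's doubling [11]:

$$\mathcal M=\begin{pmatrix}M^+&M^-\\M^-&M^+\end{pmatrix},\qquad (I-\mathcal M)^{-1}=\begin{pmatrix}G'&G''\\G''&G'\end{pmatrix}.$$

Here $G'+G''=(I-|M|)^{-1}$ and $G'-G''=G$. Thus $\mathcal M\ge0$ satisfies (1) with the same $\kappa$. Apply the preceding argument to $\mathcal M$ with weights $(w,w)$.

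If $\mathcal B$ is the matrix corresponding to row $i$ or row $n+i$, then

$$(I\ \ I)\,\mathcal B\,(I\ \ {-I})^T=\pm B_i(w).$$

This operation increases neither the rank nor $\|\cdot\|_\Sigma$. We have proved the following.

**Theorem 1.** *There are $k=O(\ln n)$ and $K_0=O(\ln^5n)$, with $K_0\ge2$, such that for every $M$ satisfying (1) and every $w>0$, some index $i$ satisfies*

$$t_k(B_i(w))\le K_0w_i,\qquad \|w\|_\infty\le K_0\kappa w_i.$$

**Remark 1.** The theorem controls only one row, but it does so for every $w$. Together with (2), this will give weights for which all rows are controlled at once.

**Remark 2.** Touching a function from below and measuring the set of contact parameters is the idea of the Aleksandrov–Bakelman–Pucci estimate [12]. The three facts about Cauchy vectors are variants of tools from $\ell_1$ sketching and entrywise low-rank approximation [13–15].

## 3. Application to solving systems from forward products

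We work in exact real arithmetic with access to random real numbers. For $\varepsilon,\delta\in(0,1)$ put

$$\Lambda=\ln\frac{10n\kappa}{\varepsilon\delta}.$$

"With high probability" means with failure probability at most $e^{-C_0\Lambda}$, for a constant $C_0$ as large as we wish. There will be $n^2\Lambda^{O(1)}$ such events, so the total failure probability can be made at most $\delta$.

Assume temporarily that we have an *auxiliary solver* for $A$ with relative residual $e^{-O(\Lambda)}$, where the constant is at our disposal. Step 6 removes this assumption. Let $e^{-O(\Lambda)}\le w_i\le e^{O(\Lambda)}$ and let $c$ be a Cauchy vector. Run the solver on $Wc$ until the residual is at most $w/4$ in every coordinate. The output then equals $GW\tilde c$ exactly. The stated accuracy suffices, since $\|c\|_\infty\le e^{O(\Lambda)}$ with high probability.

We will repeatedly use that a single product $Mx$ evaluates the same linear functional on all $n$ rows of $M$.

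**Step 1. Weights.** We first estimate $t_k(B_i(w))$ for a given $w$ and all $i$, with $k$ from Theorem 1. Draw Cauchy matrices $S$ with $k+1$ rows and $C$ with $d=O(k)$ columns, and compute $V=GW\tilde C$. The entries of $Z_i=SB_i(w)\tilde C$ are

$$(Z_i)_{ab}=\sum_jM_{ij}S_{aj}V_{jb},$$

so $(k+1)d$ products give all the matrices $Z_i$. Compute

$$\sigma_i=\min_{\|\theta\|_\infty=1}\|\theta^TZ_i\|_2,$$

which is the least distance from a row of $Z_i$ to the span of the other rows.

By (5), and by (4) for the row space of $SB_i(w)$, with probability at least $0.8$ we have

$$\sigma_i\ge\frac{t_k(B_i(w))}{160(k+1)^2}.$$

For the converse, let $B'$ be a best approximation to $B_i(w)$ of rank at most $k$. Choose $\theta\ne0$ with $\theta^TSB'=0$. Applying (3) on both sides, with probability at least $0.9$ we get

$$\sigma_i\le\|S(B_i(w)-B')\tilde C\|_\Sigma\le\Lambda^{O(1)}t_k(B_i(w)).$$

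Take medians of $O(\Lambda)$ repetitions and rescale. With high probability this gives numbers $\hat t_i(w)$ satisfying

$$t_k(B_i(w))/K_1\le\hat t_i(w)\le t_k(B_i(w)),\qquad K_1=\Lambda^{O(1)}.$$

Now let $T=\lceil\log_2(K_0\kappa)\rceil$ and iterate, with fresh randomness each time,

$$u^0=\mathbf 1,\qquad u_i^{s+1}=\max\left\{2^{-s-1},\ \frac{\hat t_i(u^s)}{4K_0}\right\},\qquad s<T.$$

At any stage, let $\bar u$ be the coordinatewise maximum of the vectors $2^su^s$ computed so far. Monotonicity and homogeneity give

$$\bar u_i\le\max\left\{1,\ \frac{t_k(B_i(\bar u))}{2K_0}\right\}\quad\text{for all }i.$$

For the index supplied by Theorem 1, this implies $\bar u_i\le\max\{1,\bar u_i/2\}$, so $\bar u_i\le1$. The second assertion of Theorem 1 then gives $\|\bar u\|_\infty\le K_0\kappa$. Thus $u^s\le2^{-s}K_0\kappa\mathbf 1$, and in particular $u^T\le u^0$.

From now on put $w=\sum_{s<T}u^s$. By (2), for **every** $i$,

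$$1\le w_i\le2K_0\kappa,\qquad t_{kT}(B_i(w))\le4K_0K_1\sum_{s=1}^Tu_i^s\le4K_0K_1w_i. \tag{8}$$

**Step 2. Test vectors.** Draw a new Cauchy matrix $C$ with $d=O(kT+\Lambda)$ columns and compute $V=GW\tilde C$. Let $g_j$ be the rows of $GW$, and let $v_j=g_j\tilde C$ be the rows of $V$.

We claim that with high probability the following holds for each $i$. Writing $p_j=M_{ij}$, there is a seminorm $N$ on $\mathbb R^d$ such that

$$\sum_j|p_j|N(v_j)\le Kw_i,\qquad \|\mu^TGW\|_1\le\sum_j|\mu_j|N(v_j)\quad\text{whenever }\mu^TV=0. \tag{9}$$

Here $1\le K=\Lambda^{O(1)}$. The seminorm is used only in the analysis.

Write $B_i(w)=B'+E$, where $\operatorname{rank}B'\le kT$ and $\|E\|_\Sigma\le4K_0K_1w_i$. Let $U$ be the row space of $B'$. By (3) and Chernoff's bound, the inequality

$$\|E\tilde c^{\,t}\|_1\le O(\ln n)\|E\|_\Sigma$$

holds on a set $\mathcal T$ of at least $2d/3$ columns. Define

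$$[x]=\frac{12}d\sum_{t\in\mathcal T}|x_t|,\qquad N(x)=2\min_{u\in U}[x-u\tilde C].$$

Then $\sum_j|p_j|N(v_j)\le2\sum_j[E_j\tilde C]\le O(\ln n)\|E\|_\Sigma$, which is the first part of (9).

Apply (4) to each space $U+\mathbb Rg_j$. For every $y$ in these spaces, at least $d/3$ columns in $\mathcal T$ satisfy the lower bound in (4). Hence $\|y\|_1\le[y\tilde C]$. In particular, all $v_j$ are nonzero.

Let $u_j\in U$ attain the minimum defining $N(v_j)$. Then $\|g_j-u_j\|_1\le N(v_j)/2$. If $\sum_j\mu_jv_j=0$, we also have

$$\Big\|\sum_j\mu_ju_j\Big\|_1\le\Big[\sum_j\mu_j(u_j\tilde C-v_j)\Big]\le\frac12\sum_j|\mu_j|N(v_j).$$

These two bounds give the second part of (9). We now condition on $w$ and $V$.

**Step 3. Sampling a row while preserving its moments.** Fix $0<\eta\le1/100$ and regard the $v_j$ as columns. We describe a *trial* that takes an unknown vector $p\ne0$ and returns a sparse vector $\hat p$.

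It uses $(d\Lambda/\eta)^{O(1)}$ random linear functionals, chosen independently of $p$. The same bound holds for its decoding time and for the sparsity of $\hat p$. It can therefore be run on all rows of $M$ at once.

We will define a random vector $\nu=(a_jp_j)_j$, with $a_j\ge0$ and $\mathbb Ea_j=1$, such that for every seminorm $N$,

$$\operatorname{Var}\sum_j|\nu_j|N(v_j)\le\eta\Big(\sum_j|p_j|N(v_j)\Big)^2. \tag{10}$$

With probability at least $1-\eta$ the output will satisfy

$$\hat p^TV=p^TV,\qquad |\hat p_j-\nu_j|\le\eta|\nu_j|\quad\text{for all }j. \tag{11}$$

Five exceptional events occur below, each of probability at most $\eta/5$. If an operation is undefined, or all measurements vanish, the trial returns zero. In particular, zero rows are reproduced exactly. Sums in this step run over $p_j\ne0$.

*Choice of coordinates.* Put $x_j=p_jv_j$, and let $H$ be their span. Measure $d$ vectors $Y_t=\sum_jc^t_jx_j$ with new Cauchy vectors $c^t$. Almost surely they span $H$, and the first $\dim H$ of them form a basis. Give $H$ the Euclidean norm $|\cdot|$ in which this basis is orthonormal. Outside one exceptional event,

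$$\sum_j|x_j|\le R,\qquad \sum_j|\langle\theta,x_j\rangle|\ge\frac{|\theta|}R\quad(\theta\in H),\qquad 1\le R=(d/\eta)^{O(1)}. \tag{12}$$

Indeed, John's theorem gives reference coordinates in which

$$\|\theta\|_2\le\sum_j|\theta^Tx_j|\le\sqrt d\,\|\theta\|_2.$$

In these coordinates $\sum_j\|x_j\|_2\le d^{3/2}$. Each entry of the basis matrix $Y$ is Cauchy with scale at most $\sqrt d$. Given the other columns, the distance from a column to their span is the absolute value of a Cauchy variable with scale at least one. A union bound gives $\|Y\|,\|Y^{-1}\|\le(d/\eta)^{O(1)}$, and hence (12). If (12) fails, define $\nu=p$.

*The ideal sample.* Put

$$\zeta=\frac\eta{20R^3},\qquad \tau=\frac{\eta\zeta^2}{15R},\qquad \eta'=\frac{\eta\tau}{15R}.$$

Draw independent $U_j$, uniform on $(0,1)$, and define

$$y_j=x_j/U_j,\qquad J=\{j:|y_j|\ge\tau\},\qquad a_j=\frac{\mathbf 1_{\{j\in J\}}}{\min\{1,|x_j|/\tau\}}.$$

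The $a_j$ are independent and have mean one. For any Euclidean vectors $F_j$ with $\|F_j\|\le|x_j|$,

$$\mathbb E\Big\|\sum_j(a_j-1)F_j\Big\|^2\le\tau\sum_j|x_j|\le\tau R. \tag{13}$$

Let $N_0$ be the maximum of $N$ on the unit ball of $H$. There is $\theta$ with $|\theta|=N_0$ and $|\langle\theta,x\rangle|\le N(x)$ on $H$. So (12) gives $N_0\le R\sum_jN(x_j)$. By (13), the variance in (10) is at most $\tau RN_0^2$. Since $\tau R^3\le\eta$, this proves (10).

By (12) and the Cauchy–Schwarz inequality, $\sum_jx_jx_j^T/|x_j|\succeq R^{-3}I$. Apply (13) and Chebyshev's inequality to $F_j=x_j$, to $F_j=|x_j|$ and to $F_j=x_jx_j^T/|x_j|$. Outside a second exceptional event,

$$\Big|\sum_j(a_j-1)x_j\Big|\le\zeta,\qquad \sum_ja_j|x_j|\le2R,\qquad \sum_ja_j\frac{x_jx_j^T}{|x_j|}\succeq(R^{-3}-\zeta)I. \tag{14}$$

*Recovery of the sample.* The truncation used for (3) gives, outside a third event,

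$$\sum_j|y_j|\le R'=O(R\eta^{-1}\ln(n/\eta)).$$

The fourth event is that some $|y_j|$ lies within $\eta'\tau$ of $\tau$. Its probability is at most $3\eta'R/\tau=\eta/5$.

Assign the indices independently and uniformly to $q=\lceil5R'^2/(\eta\,\eta'^2\tau^2)\rceil$ buckets. For each bucket, measure the sum of its $y_j$. Also measure its two partial sums for each binary digit of $j$, one over the indices with digit $0$ and one over those with digit $1$. In the original coordinates of $\mathbb R^d$, these measurements are the same linear functionals for every $p$.

For a bucket $\mathcal J$, let $r_{\mathcal J}$ be the sum of its norms $|y_j|$ with a largest one omitted. Then

$$r_{\mathcal J}^2\le\sum_{j,l\in\mathcal J,\ j\ne l}|y_j||y_l|,\qquad\text{so}\qquad \mathbb E\sum_{\mathcal J}r_{\mathcal J}^2\le R'^2/q.$$

Outside a fifth event, every $r_{\mathcal J}$ is therefore at most $\eta'\tau$.

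The bucket sums of norm at least $\tau$ now correspond exactly to the elements $j\in J$. Each digit of $j$ is identified by the partial sum of larger norm. The bucket sum gives $y_j$ with relative error at most $\eta'$. Projecting it onto $v_j$ gives $p_j$ with the same relative error. Since

$$\nu_j=\operatorname{sign}(p_j)\max\{|p_j|,\ \tau/|v_j|\}\qquad(j\in J),$$

we obtain a vector $\tilde\nu$ with $|\tilde\nu_j-\nu_j|\le\eta'|\nu_j|$ for all $j$.

*Correction of the moments.* Measure $\sum_jp_jv_j$ and compute

$$e=\sum_j(p_j-\tilde\nu_j)v_j,\qquad \Gamma=\sum_j|\tilde\nu_j|\frac{v_jv_j^T}{|v_j|},\qquad \hat p_j=\tilde\nu_j+|\tilde\nu_j|\Big\langle\frac{v_j}{|v_j|},\Gamma^{-1}e\Big\rangle.$$

Then $\hat p^TV=p^TV$. By (14), we have $|e|\le\zeta+2\eta'R\le2\zeta$ and $\Gamma\succeq\frac12R^{-3}I$. The relative correction is at most $4R^3\zeta=\eta/5$, which proves (11).

**Step 4. A sparse matrix with bounded error and small bias.** Take $\eta=1/(2560K)$ and run a trial on all rows. For row $i$ put

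$$\Delta=(\hat p-p)^TGW.$$

For a fresh vector $x=GW\tilde c$ we can compute $\Delta\tilde c=\hat p^Tx-(Mx)_i$. By (4), the median of $O(\Lambda)$ such absolute values lies between $\|\Delta\|_1/4$ and $3\|\Delta\|_1$ with high probability.

Accept the trial in row $i$ if this median is at most $12Kw_i$. When $M\ge0$, require also that $\hat p\ge0$. Run $O(\Lambda)$ independent trials, and let each row of $\hat M$ be its first accepted output.

For the analysis, add $\|\Delta\|_1\le48Kw_i$ to the acceptance rule and allow unlimited trials. With high probability this changes nothing, because the medians are accurate and, as we now check, acceptance has probability at least $1-3\eta$.

With $N$ from (9), put

$$m_i=\sum_j|p_j|N(v_j)\le Kw_i,\qquad Z=\sum_j|\nu_j|N(v_j).$$

Let $\Omega$ be the event that (11) holds, $Z\le2m_i$, and the median is accurate. By (10), $\mathbb P(\Omega^c)\le3\eta$. On $\Omega$, (9) gives $\|\Delta\|_1\le4Kw_i$, so the trial is accepted.

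Consider the vector

$$\mu=\mathbb E[(\hat p-p)\mathbf 1_\Omega]=\mathbb E[(\hat p-\nu)\mathbf 1_\Omega]-\mathbb E[(\nu-p)\mathbf 1_{\Omega^c}].$$

It satisfies $\mu^TV=0$. By (9)–(11) and the Cauchy–Schwarz inequality,

$$\|\mu^TGW\|_1\le\eta m_i+\mathbb E[(Z+m_i)\mathbf 1_{\Omega^c}]\le(7+\sqrt3)\eta m_i\le9\eta Kw_i.$$

Accepted outcomes outside $\Omega$ contribute at most $3\eta\cdot48Kw_i$. Thus

$$\big\|\mathbb E[\Delta\mid\text{acceptance}]\big\|_1\le\frac{153\eta Kw_i}{1-3\eta}\le\frac{w_i}{16}.$$

Write $\|x\|_w=\|W^{-1}x\|_\infty$, and use the same symbol for the induced operator norm. Since this norm is a maximum over rows, dependence between the rows does not matter, and

$$\|(\hat M-M)G\|_w\le48K,\qquad \|\mathbb E(\hat M-M)G\|_w\le\frac1{16}. \tag{15}$$

**Step 5. Averaging.** Let $\tilde M$ be the average of $s$ independent copies $\hat M_a$. Put

$$X_a=W^{-1}(\hat M_a-M)GW,\qquad X=\frac1s\sum_aX_a.$$

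The norm of $X$ need not be small, but its powers are. Expand $\mathbb E[((X^t)_{jl})^2]$ as an average over words $(a_1,\dots,a_{2t})$.

A matrix whose index occurs only once in a word can be replaced by its expectation. Suppose exactly $r$ positions carry indices that occur more than once. By (15), the word then contributes at most $16^{-(2t-r)}(48K)^r$ in absolute value.

Among those $r$ positions, at least $r/2$ repeat an earlier index. For a given set of $r$ positions and $s\ge2t$, this has probability at most $2^r(2t/s)^{r/2}$. Summing over the sets of positions gives

$$\mathbb E[((X^t)_{jl})^2]\le\left(\frac1{16}+96K\sqrt{\frac{2t}s}\right)^{2t}.$$

Given $t_0$, choose $s=O(K^2t_0)$ so that the right side is at most $8^{-2t}$ for $t\le t_0$. Then

$$\mathbb E\sum_{t=0}^{t_0}6^t\|X^t\|_\infty\le4n^2.$$

So with high probability $\|X^t\|_\infty\le\Phi\,6^{-t}$ for $t\le t_0$, where $\Phi=e^{O(\Lambda)}$ does not depend on $t_0$. Take $t_0=O(\Lambda)$ with $\Phi\,6^{-t_0}\le4^{-t_0}$. Submultiplicativity gives, for $F=(\tilde M-M)G$,

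$$\|F^t\|_w\le\Phi\,4^{-t}\qquad\text{for all }t\ge0. \tag{16}$$

Define $\|x\|_*=\sup_{t\ge0}4^t\|F^tx\|_w$. By (8) and (16), this norm is within a factor $e^{O(\Lambda)}$ of $\|x\|_\infty$, and $\|F\|_*\le1/4$. For $\tilde A=I-\tilde M=(I-F)A$ we obtain

$$\|I-A\tilde A^{-1}\|_*\le\frac13,\qquad \|\tilde A^{-1}\|_\infty\le e^{O(\Lambda)}.$$

Consider the iteration, started from $x=0$,

$$\boxed{\ r=b-Ax;\qquad \text{find }h\text{ with }\|\tilde Ah-r\|_\infty\le e^{-C_1\Lambda}\|r\|_\infty;\qquad x\leftarrow x+h.\ } \tag{17}$$

For a large constant $C_1$, each step halves $\|r\|_*$. Hence (17) attains relative residual $e^{-O(\Lambda)}$ with $O(\Lambda)$ products, for every $b$.

It remains to solve the systems with the explicit sparse matrix $\tilde A$. In general we use Gaussian elimination.

If $M\ge0$, then $\tilde M\ge0$. The matrices $I-M-\theta(\tilde M-M)=(I-\theta F)A$ are nonsingular for $0\le\theta\le1$. The spectral radius of a nonnegative matrix is one of its eigenvalues, so by continuity $\rho(\tilde M)<1$. We can then use the following result of [7], which builds on [6].

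> Let $Q\ge0$ be given by its $m$ nonzero entries, with $\rho(Q)<1$ and $\|(I-Q)^{-1}\|_\infty\le\kappa'$. A randomized algorithm solves $(I-Q)h=r$ to relative residual $\varepsilon'$, with probability at least $1/2$, in $(m+n)\ln^{O(1)}(n\kappa'/\varepsilon')$ operations.

The residual can be checked, so failed runs are repeated. Each step of (17) then costs one product and $n\Lambda^{O(1)}$ operations.

**Step 6. Removing the auxiliary solver.** Put $\ell=\lceil\log_2(2\kappa)\rceil$ and

$$A_l=I-(1-2^{-l})M\quad(0\le l\le\ell),\qquad A_{\ell+1}=A.$$

All matrices $I-A_l$ satisfy (1), and $A_0=I$. The vector $f=(I-|M|)^{-1}\mathbf 1$ satisfies $1\le f_i\le\kappa$ and $|M|f=f-\mathbf 1$. Hence $\|M\|_f\le1-1/\kappa$, so $\|A_l^{-1}\|_f\le\min\{2^l,\kappa\}$ for $l\le\ell$. It follows that

$$\|I-A_{l+1}A_l^{-1}\|_f\le\frac12\qquad(0\le l\le\ell).$$

Suppose a sparse model of $A_l$ has been built. Iterative refinement with $O(\Lambda)$ calls of (17) solves systems with $A_{l+1}$ in $O(\Lambda^2)$ products. Use this as the auxiliary solver in Steps 1–5 to build a sparse model of $A_{l+1}$, and then discard the old model.

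The new iteration (17) does not refer to earlier stages. The costs of the $O(\Lambda)$ stages therefore add. Each stage uses $\Lambda^{O(1)}$ products and auxiliary solves, and $n\Lambda^{O(1)}$ other operations. This proves the main result.

**Theorem 2.** *Let $M$ satisfy (1) with a known $\kappa$ and be accessible only through products $x\mapsto Mx$. Let $\Lambda=\ln(10n\kappa/(\varepsilon\delta))$. With probability at least $1-\delta$, the method above uses $\Lambda^{O(1)}$ products to construct a matrix $\tilde M$ with $\Lambda^{O(1)}$ nonzero entries per row and the following property. For every $b$, iteration (17) finds in $O(\Lambda)$ further products a vector $x$ with*

$$\|x-Mx-b\|_\infty\le\varepsilon\|b\|_\infty.$$

*If $M\ge0$, the construction and a solve take $n\Lambda^{O(1)}$ arithmetic operations and memory apart from the products. For entries of either sign, $n^3\Lambda^{O(1)}$ operations suffice.*

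**Remark 3 (PageRank).** Let $P$ be row-stochastic and $u$ a probability vector. The PageRank vector satisfies

$$x_*=(1-\alpha)P^Tx_*+\alpha u. \tag{18}$$

Here (1) holds with $\kappa=n/\alpha$. So we obtain $\|x-x_*\|_1\le\varepsilon$ with $\ln^{O(1)}(n/(\alpha\varepsilon\delta))$ products $P^Tx$ and nearly linear overhead.

For the undamped system considered in [1], take $\alpha=\varepsilon/8$ and compute $x$ within $\varepsilon/4$ of $x_*$. Since $\|P^Tx_*-x_*\|_1\le2\alpha$, we get

$$\|P^Tx-x\|_1+|\langle\mathbf 1,x\rangle-1|\le\varepsilon$$

after $\ln^{O(1)}(n/(\varepsilon\delta))$ products. No assumption on the spectral gap or on the dual solution is needed.

**Remark 4.** Assumption (1) covers every affine contraction in the $\ell_1$ or $\ell_\infty$ norm, with $\kappa\le n/(1-\|M\|)$. Examples are discounted policy evaluation and, after scaling, strictly diagonally dominant systems with positive diagonal.

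For M-matrices, any fast multiplication routine becomes a fast solver. For instance, let $M$ satisfy (1) and be a dense nonnegative Toeplitz matrix multiplied on both sides by arbitrary positive diagonal matrices. With the fast Fourier transform, the total time is $n\Lambda^{O(1)}$. For undirected kernel graphs, a reduction from solving to multiplication was given in [16] under the extra assumption that a spectral sparsifier can be built efficiently.

**Remark 5.** Several ingredients of the construction are known.

- Fitting a preconditioner to smoothed random vectors is the principle of bootstrap algebraic multigrid [17].
- Step 3 combines well-conditioned $\ell_1$ bases [14], precision sampling [18], recovery by binary digits [19] and calibration of sample weights [20].
- Continuation in a diagonal shift, as in Step 6, is used in [7, 8].

**Remark 6.** The exponents in Theorem 2 are absolute but large, and we make no claim of practical efficiency. Rounding errors have not been analysed. For entries of either sign, $\tilde M$ need not satisfy (1), and we have not obtained nearly linear overhead in that case.

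## 4. A lower bound for deterministic methods

Consider (18) with $0<\alpha<1$. Let a deterministic method run for $N\ge1$ rounds. In each round it chooses vectors $x,y$ and receives both $P^Tx$ and $Py$. Put

$$\gamma=1-\alpha,\qquad h=\lceil2/\alpha\rceil,\qquad \ell=2N+2h+1,\qquad \omega=n/\ell.$$

We construct *layers* $s_t\in[0,1]^n$, indexed by $t\in\mathbb Z_\ell$, with $\sum_ts_t=\mathbf 1$ and $\langle s_t,\mathbf 1\rangle=\omega$. The instance will be

$$P^T=\frac1\omega\sum_ts_{t+1}s_t^T,\qquad u=\frac{s_0}\omega.$$

This matrix is doubly stochastic.

Keep a list $\mathcal Q$ of vectors, initially $\{\mathbf 1\}$. Let $r$ be $\mathbf 1$ minus the sum of the layers already fixed, and let $m$ be the number of layers not yet fixed. To fix a layer, choose a vertex of the polytope

$$\{s:\ 0\le s\le r,\quad \langle s,q\rangle=\langle r,q\rangle/m\ \text{ for all }q\in\mathcal Q\}.$$

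It is nonempty because it contains $r/m$. This choice leaves $\langle r,q\rangle/m$ unchanged. Thus all layers fixed after $q$ enters the list have the same inner product with $q$, which we denote by $\bar q$.

Fix $s_0$ first. In round $k$, add both queries to the list, and then fix $s_k$ and $s_{-k}$. For every completion of the construction,

$$\omega P^Tx=\bar x\mathbf 1+\sum_{|t|<k}(\langle s_t,x\rangle-\bar x)s_{t+1},\qquad \omega Py=\bar y\mathbf 1+\sum_{|t|<k}(\langle s_t,y\rangle-\bar y)s_{t-1}.$$

These expressions involve only fixed layers, so the queries can be answered consistently. Finally, add the output $\hat x$ to the list and fix the remaining $2h$ layers. The vector

$$g=\sum_{t=N+1}^{N+h}(s_t-s_{t+h})$$

then satisfies $\|g\|_\infty\le1$ and $\langle g,\hat x\rangle=0$.

The list has at most $2N+2\le\ell$ members. Each chosen vertex therefore has at most $\ell$ coordinates with $0<s_j<r_j$. So all but $\ell^2$ coordinates equal one in a single layer and zero in the others. With $\mu_t=s_t/\omega$ and $\theta=\ell^3/n$, this gives

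$$\langle s_t,\mu_t\rangle\ge1-\theta,\qquad \|P^T\mu_t-\mu_{t+1}\|_1\le2\theta.$$

Hence $x_*=\sum_{k\ge0}\alpha\gamma^k(P^T)^k\mu_0$ is within $2\theta\gamma/\alpha$ of $\sum_{k\ge0}\alpha\gamma^k\mu_k$ in the $\ell_1$ norm. Moreover, $\langle g,\mu_t\rangle$ is within $2\theta$ of the coefficient of $s_t$ in $g$. Summing the geometric series and using $\gamma^h\le e^{-2}$, we obtain

$$\|\hat x-x_*\|_1\ge\langle g,x_*\rangle\ge\frac{\gamma^{N+1}(1-\gamma^h)^2}{1-\gamma^\ell}-\frac{2\theta}\alpha\ge0.7\gamma^{N+1}-\frac{2\theta}\alpha.$$

This yields the following result.

**Theorem 3.** *Let $\ell=2N+2\lceil2/\alpha\rceil+1$ and $n\ge10\ell^3/(\alpha(1-\alpha)^{N+1})$. For every deterministic method that uses $N$ products with $P^T$ and $N$ products with $P$, in $N$ rounds, there is an instance of (18) on which its output satisfies*

$$\|\hat x-x_*\|_1\ge\tfrac12(1-\alpha)^{N+1}.$$

**Remark 7.** The power method started from $u$ has error at most $2(1-\alpha)^{N+1}$, so Theorem 3 is sharp up to a factor of four. For accuracy $1/10$ and $n$ a sufficiently large multiple of $\alpha^{-4}$, deterministic methods need $\Omega(1/\alpha)$ products even with the transpose. Theorem 2 needs only $\ln^{O(1)}(1/\alpha)$ forward products. The proof follows the resisting oracle scheme of [2] (see [21] for a two-sided version), with nonnegative layers in place of orthogonal vectors.
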